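# Simultaneous Significance for Hierarchical Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hierarchical clustering is routinely used to search high dimensional data for subpopulations, and the analyst must then decide which splits of the dendrogram are real. The difficulty is that every split was chosen by the same data that are used to judge it. We show that for Ward's linkage the effect of this choice is remarkably small. For Gaussian observations with arbitrary means and a covariance matrix of large effective rank, the noise in the linkage value at a node is bounded in terms of the true heterogeneity of that node and a power of $\log N$, where $N$ is the sample size. At homogeneous nodes this replaces the order $\sqrt N$ given by a bound over all possible splits. The result holds simultaneously along the dendrogram, needs no separation between subpopulations, and tolerates any number of outside observations. It yields a test with strong control of the family-wise error rate (FWER) and simultaneous lower confidence bounds for heterogeneity, with no knowledge of the covariance. We also show that a correction for selection is necessary. The SHC procedure of Kimes, Liu, Hayes and Marron, which calibrates each subtree as a fresh Gaussian sample, has FWER tending to one for a family of two-component spherical mixtures.

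## 1 INTRODUCTION

A dendrogram of $N$ observations displays $N-1$ splits whether or not the data contain any structure. In genomics, where such splits are often reported as disease subtypes or cell types, one would like to mark the real ones while keeping the probability of any false mark small.

Kimes et al. (2014) posed this problem in the high-dimension low-sample size (HDLSS) setting and proposed Significance of Hierarchical Clustering (SHC). Building on the SigClust test of Liu et al. (2008), SHC compares each subtree with dendrograms of simulated Gaussian samples of the same size. It combines the resulting $p$-values by the top-down rule of Meinshausen (2008). The scheme has been adopted in later methods (Valk and Cybis, 2018; Grabski et al., 2023). Its guarantee rests on treating a subtree from one Gaussian component as a Gaussian sample. This is justified when each component appears intact in the dendrogram. Otherwise the subtree is a subset selected by a long sequence of greedy comparisons.

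In this paper we bound the effect of that selection. Our main theorem compares the linkage value at each node of Ward's dendrogram with the true separation of the two groups joined there. At a homogeneous node, the excess is at most a power of $\log N$ noise standard deviations, however large the node is and whatever the other observations are. This leads to a simple procedure with strong FWER control. We also prove that SHC can make a false rejection with probability tending to one, even when its null covariances are known exactly.

Several authors have addressed selection by conditioning on it. Gao et al. (2024) test a selected pair of clusters when the covariance is known, and Yun and Barber (2023) allow an unknown spherical variance. Chen and Gao (2026) allow an arbitrary common covariance when the tested observations outnumber the variables. Wu et al. (2025) obtain $p$-values at all merges and control the FWER by randomizing the clustering algorithm. Simultaneous inference in the spirit of Berk et al. (2013) leaves the algorithm unchanged, but guards against every possible split and pays a price of order $\sqrt N$. Analyses of Ward's method itself, such as Borysov et al. (2014) and Großwendt et al. (2019), give conditions for recovering well separated clusters. To our knowledge, no polylogarithmic bound on the selection effect has been available for the unmodified algorithm under arbitrary means.

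Section 2 recalls Ward's linkage and SHC, and Section 3 describes our procedure. The theorems are stated in Section 4, discussed in Section 5, and proved in the Appendix.

## 2 CLUSTERING AND SIGNIFICANCE

### 2.1 Ward's Linkage

Let $X_1,\dots,X_N\in\mathbb R^p$. For a set $A$ of indices, let $k_A$ be its size and $\bar X_A$ its mean. Ward's linkage between disjoint sets is
$$d(A,B)=\frac{2k_Ak_B}{k_A+k_B}\|\bar X_A-\bar X_B\|^2=\frac{k_Ak_B}{k_A+k_B}\,(2D_{AB}-D_{AA}-D_{BB}),\tag{1}$$
where $D_{AB}$ is the average of $\|X_i-X_l\|^2$ over $A\times B$. Starting from singletons, the algorithm repeatedly merges the two current sets with the smallest linkage, breaking ties in a fixed order. It is classical that the successive linkage values are nondecreasing.

A *cluster* is any set that occurs in this process. A *node* is a cluster $C=A\cup B$ created by a merge, and we write $d_C=d(A,B)$.

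### 2.2 Statistical Significance

Call a node *null* if all of its observations were drawn from the same Gaussian component. The FWER is the probability that some null node is declared significant.

SHC measures the strength of a node $C$ by $d_C$, or by the 2-means cluster index $1-d_C/(2\,\mathrm{TSS}_C)$, where $\mathrm{TSS}_C$ is the total sum of squares in $C$. It simulates samples of size $k_C$ from a null distribution $N(0,\Sigma_C)$ and clusters each of them. The empirical $p$-value is the fraction of these samples whose root is stronger than $C$. At level $\alpha$, a node of at least a fixed minimum size is rejected if its $p$-value is below $\alpha(k_C-1)/(N-1)$ and its parent, if any, was rejected.

## 3 METHODOLOGY

### 3.1 Model

Let $\mathcal G\subseteq\{1,\dots,N\}$ be nonrandom, and suppose that
$$X_i=\mu_i+E_i\quad(i\in\mathcal G),\qquad E_i\ \text{i.i.d. } N(0,\Sigma).\tag{2}$$
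The means $\mu_i$ are arbitrary. The observations outside $\mathcal G$ are only required to be independent of $(E_i)_{i\in\mathcal G}$. They may be outliers, or may come from components with other covariances. For a mixture we condition on the labels.

Write $\|\cdot\|$ for the Euclidean or operator norm, and put
$$L=\log N,\qquad F=\|\Sigma\|_{\mathrm F},\qquad r(\Sigma)=F^2/\|\Sigma\|^2 .$$
Thus $F$ is the scale of the noise in a squared distance, and $r(\Sigma)$ is an effective rank. For $\Sigma=\sigma^2I_p$ they equal $\sigma^2\sqrt p$ and $p$.

For a node $C=A\cup B\subseteq\mathcal G$, define
$$h_C=\frac{d_C/2-\operatorname{tr}\Sigma}{F},\qquad s_C=\frac{k_Ak_B}{k_C}\,\frac{\|\bar\mu_A-\bar\mu_B\|^2}{F},\qquad S_C=\sum_{i\in C}\frac{\|\mu_i-\bar\mu_C\|^2}{F}.$$
These are the standardized height, the true separation of the split, and the true heterogeneity of the node. We have $s_C\le S_C$, and both vanish at a null node. If $A$ and $B$ had been fixed in advance, $h_C$ would be unbiased for $s_C$.

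### 3.2 A Simultaneous Test

For each node $C$ with at least $L^2$ observations, let $\bar D_C$ and $\hat\sigma_C$ be the mean and standard deviation of the squared distances $\|X_i-X_l\|^2$ over pairs $i<l$ in $C$. Compute
$$\hat Q_C=\frac{d_C-\bar D_C-L^5\hat\sigma_C}{2+2/L},\tag{3}$$
and declare $C$ significant if $\hat Q_C>0$. The rule uses only the dendrogram and the pairwise distances. It requires no simulation and no top-down order of testing.

## 4 THEORETICAL DEVELOPMENT

We first bound the noise in the dendrogram, then deduce the properties of (3), and finally turn to SHC. Throughout, $c\in(0,1]$ is fixed. In Theorems 1 and 2, $N$ exceeds a threshold depending only on $c$.

**Theorem 1.** *Assume (2) with $r(\Sigma)\ge N^{2+c}$. There is a constant $K$, depending only on $c$, such that with probability at least $1-N^{-10}$,*
$$-20\sqrt L-\sqrt{s_C}\ \le\ h_C-s_C\ \le\ K\big(L^4+L^{3/2}\sqrt{S_C}\big)\tag{4}$$
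*for every node $C\subseteq\mathcal G$ with $S_C\le r(\Sigma)N^{-2-c}$. If $r(\Sigma)\ge N^{3+c}$, the restriction on $S_C$ can be dropped.*

A bound by the largest eigenvalue of the noise gives order $\sqrt N$ in place of $L^4$. Theorem 1 shows that Ward's algorithm cannot find splits of a homogeneous group that come anywhere near this value. No arrangement of the other observations can steer it to them.

**Theorem 2.** *(a) Suppose that the observations are independent and come from any number of Gaussian components, with arbitrary means and possibly different covariances, each of effective rank at least $N^{2+c}$. Then the test of Section 3.2 has FWER at most $2N^{-9}$.*

*(b) Assume (2) with $r(\Sigma)\ge N^{3+c}$, and let $\rho_C=\max_{i,l\in C}\|\mu_i-\mu_l\|^2$. With probability at least $1-2N^{-10}$, every node $C\subseteq\mathcal G$ with at least $L^2$ observations satisfies*
$$(1-2/L)\,Fs_C-L^6(F+\rho_C)\ \le\ \hat Q_C\ \le\ \sum_{i\in C}\|\mu_i-\bar\mu_C\|^2 .$$

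When components overlap, few large nodes are exactly null, and FWER control alone says little. Part (b) covers that case. Its right inequality makes the $\hat Q_C$ simultaneous lower confidence bounds for the true sums of squares. Its left inequality gives power. When $\rho_C=O(F)$, a split is detected once $s_C$ exceeds a multiple of $L^6$, while the height of a split fixed in advance already has noise of order one.

We now consider SHC in the two-component spherical model of Kimes et al. (2014). As in their theory, the parameters are taken as known. Thus $\Sigma_C$ is the covariance of the true mixture, with the proportions present in $C$.

**Theorem 3.** *Fix $0<\beta_2<\beta_1<1/2$, $0\le\delta<v$ and $\alpha\in(0,1)$. Draw $n=\lceil p^{\beta_1}\rceil$ observations from $N(\mu,\sigma^2I_p)$ and $m=\lceil p^{\beta_2}\rceil$ from $N(0,I_p)$, where*
$$\sigma^2=1-vn/\sqrt p,\qquad \|\mu\|^2=\delta\sqrt p .$$
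*As $p\to\infty$, the FWER of SHC at level $\alpha$ tends to $1$. This holds for both the linkage value and the 2-means cluster index, with any number of simulated samples.*

In this parametrization, the separation condition in Theorem 1 of Kimes et al. reads $\delta>v$, so the failure occurs throughout the opposite range. Those authors noted that tests on a portion of a Gaussian component are hard to interpret, and relied on the top-down rule to limit them. In Theorem 3 the rule descends through correct rejections to such a portion, and rejects there too.

## 5 DISCUSSION

Theorem 1 rests on two facts. First, moving clusters apart never changes the merges that formed them. Given those merges, inner products between clusters are therefore no larger, in a stochastic sense, than they would be without selection. Second, noise can accumulate in a cluster only through many unbalanced merges. These are rare, because small clusters merge with each other before a large one can absorb many of them.

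The results are asymptotic. The constants are large, the powers of $\log N$ and $S_C$ have not been optimized, and we have not evaluated (3) numerically. The condition on $r(\Sigma)$ allows general correlation but excludes strong factors. Theorem 3 concerns SHC with the true null covariances, and conservative estimates of them may hide the effect. Finite-sample calibration, strong factors and other linkages remain open.

## APPENDIX: PROOFS

Below, $K$ denotes a constant that may change from line to line, and $N$ is large. We condition on the observations outside $\mathcal G$. Put
$$\theta=10\sqrt L,\quad T=200L^2,\quad \gamma=c/100,\quad \varepsilon=\|\Sigma\|/F,\quad \Lambda=N^{-1-c/4}/\varepsilon .$$
Then $N\varepsilon\le N^{-50\gamma}$ and $\Lambda\ge N^{25\gamma}$.

Let $E$ have rows $E_i$, $i\in\mathcal G$. For nonempty sets $A,B\subseteq\mathcal G$, define
$$W=\frac{EE^\top-(\operatorname{tr}\Sigma)I}{F},\qquad e_A=\frac{\mathbf 1_A}{\sqrt{k_A}},\qquad w^\circ_A=e_A^\top We_A,\qquad z^\circ_{AB}=e_A^\top We_B .$$

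### Preliminary Bounds

Let $G$ be a standard Gaussian matrix with at most $N'$ rows, and let $\Theta$ be a fixed matrix. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) and a net argument give, with probability at least $1-e^{-N'}$,
$$\|G\Theta G^\top-(\operatorname{tr}\Theta)I\|\le K\big(\sqrt{N'}\,\|\Theta\|_{\mathrm F}+N'\|\Theta\|\big).\tag{5}$$

Let $\Omega$ be the span of the $\mu_i$ and of the observations outside $\mathcal G$, so that $\dim\Omega\le N$. Let $\Pi$ and $P$ be the orthogonal projections onto $\Omega$ and $\Sigma^{1/2}\Omega$. Writing $E=G\Sigma^{1/2}$, set
$$E_0=G(I-P)\Sigma^{1/2},\qquad \Sigma_0=\Sigma^{1/2}(I-P)\Sigma^{1/2}.$$
The rows of $E_0$ are i.i.d. $N(0,\Sigma_0)$, and $E_0$ is independent of $E-E_0$. Also $\Sigma_0\Omega=\{0\}$, $0\preceq\Sigma_0\preceq\Sigma$, and $\Sigma-\Sigma_0$ has rank at most $N$.

Let $\mathcal N$ be the event on which all of the following hold:

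- $\max_{i,l}|W_{il}|\le\theta$ and $\|W\|\le K\sqrt N$;
- $\|E\Pi\|^2\le F/100$;
- $\|W-(E_0E_0^\top-(\operatorname{tr}\Sigma_0)I)/F\|\le KN\varepsilon$;
- each of $E_0\Sigma_0E_0^\top$, $E_0\Sigma_0E^\top$ and $E\Sigma_0E^\top$ is within $K\sqrt N\varepsilon F^2$ of $F^2I$ in operator norm.

The entrywise bound follows from the chi-square inequalities of Laurent and Massart (2000) and polarization. The others follow from (5), because inserting a factor $I-P$ changes $\Theta$ by a matrix of rank at most $N$. Hence $\mathbb P(\mathcal N)\ge1-N^{-15}$.

### The Noise Given the Merges

Fix disjoint nonempty sets $U_1,\dots,U_j\subseteq\mathcal G$. Call an event *expansive* if it is preserved whenever each $U_a$ is translated, the other observations stay fixed, and no pairwise distance decreases. The next lemma is related to the perturbation analysis of Gao et al. (2024).

**Lemma 1.** *Fix a list of merges after which each $U_a$ is a union of current clusters. The event that the algorithm begins with this list is expansive.*

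*Proof.* Distances within the clusters present at the end of the list are unchanged. By (1), the linkage of each listed merge is unchanged, and the linkage of each competing pair does not decrease. The claim follows by induction along the list. ∎

Let $V$ be the $j\times j$ matrix with entries $e_{U_a}^\top We_{U_b}$. Call a symmetric matrix $\Delta$ *admissible* if it is positive semidefinite, or if it has zero diagonal and nonpositive entries.

**Lemma 2.** *Let $j\le N^\gamma$ and $\kappa=N^{-5\gamma}$, and let $\mathcal A$ be expansive.*

*(a) If $\Delta$ is admissible, $\|\Delta\|_{\mathrm F}=1$ and $1\le t\le N^\gamma$, then*
$$\mathbb P\big(\mathcal A\cap\mathcal N,\ \max_aV_{aa}\le\Lambda,\ \langle\Delta,V\rangle\le-t\big)\le Ke^{-t^2/4}\,\mathbb P(\mathcal A).$$

*(b) If $\mathcal S$ is a coordinatewise increasing Borel set and $(g_{ab})_{a<b}$ are independent standard normals, then*
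$$\mathbb P\big(\mathcal A\cap\mathcal N,\ \max_{a,b}|V_{ab}|\le N^\gamma,\ (V_{ab})_{a<b}\in\mathcal S\big)\le K\,\mathbb P\big((g_{ab}+\kappa)_{a<b}\in\mathcal S\big)\,\mathbb P(\mathcal A).$$

*Proof.* Write $|\cdot|_\infty$ for the largest absolute entry. For symmetric $M$, let $\varphi(M)=\exp(-\operatorname{tr}M^2/4)$ and
$$f_0(M)=\mathbb P(\mathcal A\cap\mathcal N,\ |V-M|_\infty\le\kappa),\qquad f_1(M)=\mathbb P\big(\mathcal A,\ |V-M|_\infty\le\kappa(1+j^{-2})\big).$$
We claim that if $\max_aM_{aa}\le2\Lambda$, and $\Delta$ is admissible with $|\Delta|_\infty\le4N^\gamma$, then
$$\frac{f_0(M)}{\varphi(M)}\le2\,\frac{f_1(M+\Delta)}{\varphi(M+\Delta)}.\tag{6}$$

Put $\eta=N^{1+4\gamma}\varepsilon$, $H=(\Delta+\eta I)/2$ and $\tilde H=\sum_{a,b}H_{ab}e_{U_a}e_{U_b}^\top$. Then $\|H\|\le3N^{2\gamma}$. Holding $E-E_0$ fixed, apply the invertible linear map
$$E_0\longmapsto E_0+\tilde HE_0\Sigma_0/F$$
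to the event defining $f_0(M)$. The map translates each $U_a$ and moves nothing else. Let $R=E_0\Sigma_0E^\top/F^2-I$, so that $\|R\|\le K\sqrt N\varepsilon$.

*No distance decreases.* Any difference $X_i-X_l$ equals $E^\top x$ plus a vector of $\Omega$, where $x$ is $\mathbf 1_{\{i\}}-\mathbf 1_{\{l\}}$ restricted to $\mathcal G$. The displacements are orthogonal to $\Omega$, so the squared distance changes by at least $2Fx^\top\tilde H(I+R)x$. Let $u_a=e_{U_a}^\top x$. The vector $u$ has at most one positive and one negative entry, so $u^\top\Delta u\ge0$. Moreover, either $u=0$ or $\|u\|\ge N^{-1/2}$. Therefore
$$2x^\top\tilde H(I+R)x\ge\eta\|u\|^2-3\|u\|\,\|H\|\,\|R\|\ge(\eta-KN^{1+2\gamma}\varepsilon)\|u\|^2\ge0 .$$

*The change in $V$.* The matrix $W$ changes by
$$2\tilde H+\tilde HR+R^\top\tilde H+\tilde HE_0\Sigma_0^2E_0^\top\tilde H/F^3 .$$
The last term has norm at most $2\varepsilon\|H\|^2$. So $V$ changes by $\Delta$, up to an entrywise error of $2\eta\le\kappa/j^2$. The image thus lies in the event defining $f_1(M+\Delta)$.

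*The change of measure.* Work in an eigenbasis of $\Sigma_0$, with positive eigenvalues $\lambda_k$. The columns of $E_0$ are independent $N(0,\lambda_kI)$ vectors, and the $k$th is multiplied by $I+\lambda_k\tilde H/F$. The logarithm of the density ratio times the Jacobian is
$$-\frac{\langle\tilde H,E_0E_0^\top\rangle}{F}-\frac{\langle\tilde H^2,E_0\Sigma_0E_0^\top\rangle}{2F^2}+\sum_k\log\det\Big(I+\frac{\lambda_kH}{F}\Big)=-\langle H,V\rangle-\operatorname{tr}H^2+o(1).$$
Here we used $\mathcal N$, and expanded the determinants to second order with total remainder $O(j\|H\|^3\varepsilon)$. Since $\eta j\Lambda=o(1)$ and $\kappa j^2N^\gamma=o(1)$, the right side is at least
$$-\langle\Delta,M\rangle/2-\operatorname{tr}\Delta^2/4-o(1)=\log\frac{\varphi(M+\Delta)}{\varphi(M)}-o(1).$$
This proves (6).

Let $\omega=(2\kappa)^{j(j+1)/2}$ be the volume of a box of radius $\kappa$. Then $\int f_1\le e\,\omega\,\mathbb P(\mathcal A)$.

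For (a), $\omega$ times the probability is at most the integral of $f_0$ over the set where $\max_aM_{aa}\le2\Lambda$ and $\langle\Delta,M\rangle\le-t+j\kappa$. On this set $\varphi(M)/\varphi(M+t\Delta)\le2e^{-t^2/4}$. Apply (6) with $t\Delta$ and integrate.

For (b), let $\mathcal B=\{|M|_\infty\le2N^\gamma\}$. For $M\in\mathcal B$, let $\psi(M)$ be the supremum of $f_0(M')/\varphi(M')$ over all $M'\in\mathcal B$ that have the same diagonal as $M$ and satisfy $M'\ge M$ entrywise. Then $\psi$ is nonincreasing in the off-diagonal entries, and (6) gives $f_0\le\psi\varphi\le2f_1$.

Under the weight $\varphi$ on $\mathcal B$, the off-diagonal entries are independent standard normals truncated to $[-2N^\gamma,2N^\gamma]$. Under a product measure, an increasing function and a decreasing function have nonpositive covariance (Harris, 1960). We apply this for each fixed diagonal. It shows that $\omega$ times the probability in (b) is at most
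$$\int_{\mathcal B}\psi\varphi\,\mathbf 1\{(M_{ab}+\kappa)_{a<b}\in\mathcal S\}\le2\,\mathbb P\big((g_{ab}+\kappa)_{a<b}\in\mathcal S\big)\int_{\mathcal B}\psi\varphi .$$
The last integral is at most $2e\,\omega\,\mathbb P(\mathcal A)$. ∎

**Lemma 3.** *With probability at least $1-N^{-10}$, the event $\mathcal N$ holds, and at every stage the current clusters contained in $\mathcal G$ have the following properties.*

*(i) Each has $w_A^\circ\ge-\theta$. If $A\ne B$ and $w^\circ_A,w^\circ_B\le\Lambda$, then $-\theta-(w^\circ_A+w^\circ_B)/2\le z^\circ_{AB}\le\theta$.*

*(ii) Let $1\le t\le\sqrt{\gamma L}/3$ be an integer. A family with sizes in one interval $[k,2k)$, with all $w^\circ_A\le2T$, and with all mutual $z^\circ_{AB}\le t$, has fewer than $\lceil800\,Te^{8t^2}\rceil$ members.*

*Proof.* At a given stage, the events in Lemma 1 are disjoint. We may therefore sum the bounds of Lemma 2 over all lists of merges. Each inequality in (i) is an instance of Lemma 2(a) with $j\le2$ and $e^{-t^2/4}\le N^{-25}$. There are at most $N$ stages, with $N^2$ pairs at each.

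For (ii), put $j=\lceil800\,Te^{8t^2}\rceil\le N^\gamma$. Consider $j$ current clusters with sizes $k_a\in[k,2k)$, and let $U$ be their union. Define
$$\Psi(z)=\sum_{a<b}\frac{\sqrt{k_ak_b}}{k}\min(z_{ab},t),\qquad \epsilon_t=\mathbb E(g-t)_+\ge e^{-4t^2},$$
where $g$ is standard normal. The function $\Psi$ is increasing and $\sqrt2\,j$-Lipschitz. Its Gaussian mean is at most $-j(j-1)\epsilon_t/2$. Gaussian concentration with Lemma 2(b), and Lemma 2(a) applied to the single set $U$, give
$$\Psi(z^\circ)\le-j(j-1)\epsilon_t/2+\theta j^{3/2}+1,\qquad w_U^\circ\ge-\theta\sqrt j,\tag{7}$$
with failure factors $KN^{-25j}$. This allows a union bound over the at most $N^j$ families, the stages and the values of $t$. For a family as in (ii), the entrywise bound required by Lemma 2(b) follows from (i).

For such a family, $k_Uw^\circ_U=\sum_ak_aw^\circ_a+2k\Psi(z^\circ)$. Together with (7), this gives
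$$(j-1)\epsilon_t/2\le2T+2\theta\sqrt j+1 .$$
This is impossible, since $j\ge800\,T/\epsilon_t^2$ and $\theta^2\le T$. ∎

### The Course of the Algorithm

From now on we work on the event of Lemma 3. Fix a reference point $\mu_0\in\Omega$, and let
$$Y_{il}=\frac{\langle X_i-\mu_0,X_l-\mu_0\rangle-\mathbf 1\{i=l\}\operatorname{tr}\Sigma}{F},\qquad w_A=e_A^\top Ye_A,\qquad z_{AB}=e_A^\top Ye_B .$$
Say that a merge with linkage $d$ occurs at *time* $(d/2-\operatorname{tr}\Sigma)/F$. The clusters *current at time $h$* are those present after all merges at times up to $h$. The time corresponding to $d(A,B)$ is
$$h(A,B)=\frac{k_Bw_A+k_Aw_B-2\sqrt{k_Ak_B}\,z_{AB}}{k_A+k_B}=w_A+w_B-w_{A\cup B}.\tag{8}$$

Define the *slack* of $A$ at time $h$ by $y_A(h)=w_A-h$. Two clusters that are current at time $h$, or just before a merge at time $h$, satisfy
$$\frac{y_A}{k_A}+\frac{y_B}{k_B}\ge\frac{2z_{AB}}{\sqrt{k_Ak_B}},\tag{9}$$
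with equality when they merge with each other. At that moment, (8) and the inequality of arithmetic and geometric means give
$$y_{A\cup B}=y_A+y_B,\qquad\text{and}\qquad\sqrt{y_Ay_B}\le z_{AB}\ \text{ if }y_A,y_B>0 .\tag{10}$$
Suppose that a cluster $B$ is formed by time $h$ and is a union of $\nu$ clusters $A$ current at an earlier time $q$. Iterating (8) gives
$$\sum_Ay_A(q)\le y_B(h)+\nu(h-q).\tag{11}$$

For $A\subseteq\mathcal G$, put $\xi_A=k_A\|\bar\mu_A-\mu_0\|^2/F$. Since $\|E\Pi\|^2\le F/100$, we have $|w_A-w^\circ_A-\xi_A|\le\sqrt{\xi_A}/5$, and
$$w_A\ge w_A^\circ+\xi_A/2-1,\qquad|z_{AB}-z^\circ_{AB}|\le\sqrt{\xi_A\xi_B}+(\sqrt{\xi_A}+\sqrt{\xi_B})/10 .\tag{12}$$
Similarly, any two singletons of $\mathcal G$ have $h(\{i\},\{l\})\ge-2\theta-1$. So every merge within $\mathcal G$ occurs after time $-3\theta$.

Call $A\subseteq\mathcal G$ *quiet* if $\sum_{i\in A}\|\mu_i-\mu_0\|^2\le F/4$. Subsets of quiet sets are quiet, and a quiet set has $\xi_A\le1/4$.

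**Lemma 4.** *Let $1\le t\le\sqrt{\gamma L}/9$ be an integer. Consider disjoint quiet clusters $B$, each with $y_B(h_B)\le t$ at some time $h_B\in[-3\theta,T]$ between its formation and its next merge, inclusive. There are at most $KL^5e^{72t^2}$ of them.*

*Proof.* Let $q=\lceil h_B\rceil-1$. By (11), $B$ contains a cluster $A$ that is current at time $q$ and has $y_A(q)\le t+1$. Group these clusters $A$ by the integer $q$ and by dyadic size class. There are at most $KL^3$ groups. Within a group, (9) and (12) give $z^\circ_{AA'}\le3t$ and $w^\circ_A\le T+t+2\le2T$. By Lemma 3(ii), each group has at most $KL^2e^{72t^2}$ members. ∎

**Lemma 5.** *Let $C\subseteq\mathcal G$ be a node whose proper subclusters all have $w^\circ\le\Lambda$. Then $w_C^\circ\le KL^{3/2}\sqrt{S_C+L^5}$.*

*Proof.* Take $\mu_0=\bar\mu_C$, and follow the subclusters of $C$ from time $-3\theta$ to time $T'=\min(T,h_C)$. Let $J=KL^5$ be the bound of Lemma 4 for $t=4$, and let $J'=J+4S_C$.

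Call a subcluster *ordinary* if it is quiet and, at every merge that went into forming it, both parts had slack above $4$. Call it *special* otherwise. Subclusters of ordinary clusters are ordinary.

An ordinary cluster has slack at most $\theta^2$ throughout the period considered. For a singleton this follows from $|W_{ii}|\le\theta$. For a larger cluster, (10), (12) and Lemma 3(i) show that each of its two parts had slack at most $(\theta+1)^2/4$ when they merged.

The minimal special clusters formed by time $T'$ are disjoint. Each of them either is not quiet, or has a quiet part whose slack was at most $4$ at the merge. So there are at most $J'$ of them, and at most $J'$ special clusters are present at any moment.

*Few clusters remain at time $T'$.* This is clear if $h_C\le T$. Otherwise, let $\nu(h)$ be the number of ordinary clusters current at time $h$. One that is still current at time $h+\theta^2\le T$ then has nonpositive slack, so there are at most $J$ of these. Every other ordinary cluster at time $h+\theta^2$ contains at least two from time $h$. Hence
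$$\nu(h+\theta^2)\le J+\nu(h)/2 .$$
Since $\theta^2\lceil\log_2N\rceil\le T$, we obtain $\nu(T)\le2J+1$. In all, at most $4J'$ subclusters are current at time $T'$.

*Few merges up to time $T'$ produce a special cluster.* At most $J'$ such merges join two ordinary clusters, and at most $J'$ join two special clusters. By Lemma 4, at most $J$ join a special cluster to an ordinary cluster of slack at most $4$, because these ordinary clusters are disjoint.

Each remaining merge joins a special $A$ to an ordinary $B$ with $y_B>4$. Call it an *absorption*. If $y_A>0$, then (10), (12) and Lemma 3(i) give
$$4y_A\le\big(\theta+1+0.6\sqrt{\xi_A}\big)^2\le2(\theta+1)^2+\xi_A\le2(\theta+1)^2+2(y_A+T+\theta+1).$$
So $y_A\le2T$ at every absorption.

Let $\Phi$ be the sum of $\min(y_A,3T)$ over the special clusters present. Each term lies in $[-2T,3T]$, so $|\Phi|\le3TJ'$. An absorption raises $\Phi$ by at least $4$. Each of the at most $3J'$ other merges producing a special cluster changes it by at most $9T$. Between merges it falls at rate at most $J'$. It follows that there are at most $KTJ'$ absorptions.

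*Conclusion.* Start from the partition of $C$ at time $T'$ and undo all merges that produced special clusters. This expresses $C$ as a union of $\nu\le KTJ'$ disjoint pieces. Each piece is a singleton or an ordinary cluster formed by time $T$, and so has $w^\circ\le2T$.

These pieces are assembled into $C$ by $\nu-1$ merges $(A,B)$. Each has $z^\circ_{AB}\le\theta$. Also $\sum k_Ak_B\le k_C^2/2$, because every pair of observations is joined only once. By the Cauchy–Schwarz inequality,
$$k_Cw^\circ_C\le2Tk_C+2\theta\sum\sqrt{k_Ak_B}\le k_C\big(2T+\theta\sqrt{2\nu}\big).$$
This is the stated bound. ∎

### Proof of Theorem 1

Let $C\subseteq\mathcal G$ be a node with $S_C\le r(\Sigma)N^{-2-c}=\Lambda^2N^{-c/2}$. Every node $A\subseteq C$ has $S_A\le S_C$, so its bound in Lemma 5 is below $\Lambda$. Singletons have $w^\circ\le\theta$. By induction on size, the hypothesis and conclusion of Lemma 5 hold at $C$ and at every node below it. If $r(\Sigma)\ge N^{3+c}$, then $\Lambda\ge\|W\|$, and the hypothesis holds at all nodes in $\mathcal G$.

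Write $C=A\cup B$ and $u=(\sqrt{k_B}\,e_A-\sqrt{k_A}\,e_B)/\sqrt{k_C}$. Since $\|E\Pi\|^2\le F/100$,
$$|h_C-s_C-u^\top Wu|\le\sqrt{s_C}/5 .$$
Both expressions in (8), with $W$ in place of $Y$, equal $u^\top Wu$. Lemma 3(i) then gives
$$-2\theta\le u^\top Wu\le w^\circ_A+w^\circ_B+\theta .$$
Lemma 5 and $s_C\le S_C$ now yield (4). ∎

### Proof of Theorem 2

On $\mathcal N$, any two observations of $C\subseteq\mathcal G$ satisfy
$$-5\theta F\le\|X_i-X_l\|^2-2\operatorname{tr}\Sigma\le5\theta F+2\rho_C .\tag{13}$$
The same bounds hold for $\bar D_C-2\operatorname{tr}\Sigma$, and $\hat\sigma_C\le5\theta F+\rho_C$.

We also need a lower bound on $\hat\sigma_C$. Let $q=\lfloor L^2/4\rfloor$, choose distinct indices $i_a,i'_a,l_b,l'_b\in\mathcal G$ for $a,b\le q$, and put
$$\zeta_{ab}=2\langle X_{i_a}-X_{i'_a},\,X_{l_b}-X_{l'_b}\rangle .$$
Condition on the $X_{i_a}$ and $X_{i'_a}$. The array $\zeta$ is then Gaussian. Since $\Sigma\succeq\Sigma_0$ and $\Sigma_0\Omega=\{0\}$, the bound on $E\Sigma_0E^\top$ shows that $\mathcal N$ can hold only if the conditional covariance of $\zeta$ is at least $8F^2I$.

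In that case, Anderson's inequality for centered balls and the chi-square lower tail give $\sum\zeta_{ab}^2\ge4q^2F^2$, except with probability $e^{-q^2/16}$. A union bound over the at most $N^{4q}$ choices costs less than $N^{-10}$.

Each $\zeta_{ab}$ is an alternating sum of four squared distances. So, for every real $x$, the average of $(\|X_i-X_l\|^2-x)^2$ over the $4q^2$ pairs involved is at least $F^2/4$. Averaging over all choices of indices in $C$ gives $\hat\sigma_C\ge F/2$ whenever $k_C\ge L^2$.

At any node covered by Theorem 1, we have $h_C\le(1+1/L)S_C+KL^4$. Hence
$$(2+2/L)\hat Q_C\le2Fh_C+5\theta F-L^5F/2<(2+2/L)FS_C .$$
This is the upper bound in (b). It also shows that $\hat Q_C<0$ when $S_C=0$, for which $r(\Sigma)\ge N^{2+c}$ suffices. Taking $\mathcal G$ to be each of the at most $N$ components in turn proves (a).

Finally, (4) gives $h_C\ge(1-1/L)s_C-L-2\theta$. Combining this with (13) and the upper bound on $\hat\sigma_C$ gives the lower bound in (b). ∎

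### Proof of Theorem 3

Constants may now depend on $\beta_1,\beta_2,\delta$ and $v$. Let $N=n+m$, and let $\mathcal G$ index the sample from $N(0,I_p)$. Then $F=\sqrt p$, and $r(I_p)\ge N^{2+c}$ for some $c>0$. Take $\mu_0=0$ and define $Y$ on all $N$ observations, so that (8)–(11) apply to all clusters. Every cluster in $\mathcal G$ is quiet and has $w=w^\circ\le\Lambda$, by the proof of Theorem 1. All statements below about the data hold together with probability tending to one.

For a node $C$, define $h_C$ as before, and define $\bar h_C$ by $\mathrm{TSS}_C/(k_C-1)=p+\sqrt p\,\bar h_C$. For given $k_C$, the cluster index is a decreasing function of
$$\frac{h_C-\bar h_C}{1+\bar h_C/\sqrt p}.$$
The denominator is $1+o(1)$ in every case below. So it suffices to compare $h_C$ and $h_C-\bar h_C$ with their simulated counterparts.

*Step 1: every mixed node is rejected.* By (5), uniformly over unit vectors $x$,
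$$x^\top Yx=-vn\sum_{i\notin\mathcal G}x_i^2+\delta\Big(\sum_{i\notin\mathcal G}x_i\Big)^2+o(n).\tag{14}$$
If the entries of $x$ sum to zero, the middle term is at most $\delta m=o(n)$.

Two clusters outside $\mathcal G$ therefore have $h(A,B)=-vn+o(n)$. A pair that includes a singleton of $\mathcal G$ has $h(A,B)\ge-vn/2+o(n)$. Hence the first $n-1$ merges assemble the first component into one cluster $Z$. Each later merge either takes place within $\mathcal G$, or adds a cluster of $\mathcal G$ to $Z$. Call the clusters added to $Z$ *pieces*, and call the resulting nodes *mixed*. All ancestors of a piece are mixed.

By (14), a mixed node has $h_C=o(n)$. Averaging (14) over an orthonormal basis of contrasts on $C$ gives $\bar h_C=-vn+o(n)$. The null covariance at this node is
$$\Sigma_C=\big(1-(1-\pi)vn/\sqrt p\big)I_p+\pi(1-\pi)\mu\mu^\top,\qquad \pi\le m/n .$$
By (5), a simulated sample has both $h$ and $\bar h$ equal to $-vn+o(n)$, except with probability $e^{-N}$. So the exact $p$-value of each mixed node is at most $e^{-N}$ for either statistic.

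*Step 2: the pieces are small.* Put $\lambda=v-\delta>0$. All later merges occur at times $o(n)$, so (14) gives $y_Z/k_Z=-\lambda+o(1)$ at those times.

Conditioning on the first component shows that $|\sum_{l\notin\mathcal G}Y_{il}|\le\theta\sqrt n$ for all $i\in\mathcal G$. Thus, for every current $B\subseteq\mathcal G$,
$$\frac{|z_{ZB}|}{\sqrt{k_Zk_B}}\le\frac{\theta(\sqrt n+m)}{n}=o(1).$$
By (9), each cluster $B\subseteq\mathcal G$ has $y_B\ge\lambda k_B/2$ when it next merges. If it merges with $Z$, then also $y_B\le2\lambda k_B$.

If $A,B\subseteq\mathcal G$ merge, equality in (9) and Lemma 3(i) give $\lambda\le2\theta/\sqrt{k_Ak_B}$. So every piece has size at most $KL$, and there are at least $m/(KL)$ pieces. All these merges occur at times in $[-3\theta,T]$. Indeed, positive slack forces $h<w_B\le\theta k_B\le T$, and a singleton joins $Z$ no earlier than $-\theta-2\lambda$.

*Step 3: some piece is rejected.* Let $t=\lfloor c_1\sqrt L\rfloor$, with $c_1>0$ so small that Lemma 4 applies and its bound is less than the number of pieces. Then there is a piece $C$ such that $C$ and all its subclusters keep slack above $t$ until they merge. In particular, $k_C\ge t/(2\lambda)\to\infty$.

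By (10), each subcluster has slack at most $2\theta^2/t$ from its formation onward. For singletons the same holds from time $-3\theta$. Suppose that a subcluster present at time $h\ge-3\theta$ is a union of $\nu$ clusters current at time $h-t/2$. Then (11) gives
$$\nu t\le2\theta^2/t+\nu t/2,$$
so $\nu\le4\theta^2/t^2\le K$. Stepping back from $h_C$ to $-3\theta$ shows that $k_C\le K^{1+2(h_C+3\theta)/t}$. Therefore
$$h_C\ge c_2\sqrt L\,\log L$$
for some $c_2>0$. Also $|\bar h_C|\le2\theta$, since $\bar h_C$ is the average of $h(\{i\},\{l\})$ over pairs in $C$.

The node $C$ is null, and $\Sigma_C=I_p$. Since $k_C\le KL$, we can apply (5) with $N'$ of order $L$. A simulated sample then has $|h|,|\bar h|\le K\sqrt L$, except with probability $N^{-2}$. So the exact $p$-value at $C$ is at most $N^{-2}$ for either statistic.

Every cutoff used by SHC is at least $\alpha/N$. By Markov's inequality, the empirical $p$-values at $C$ and at all its ancestors fall below their cutoffs with probability at least $1-(N^{-1}+N^2e^{-N})/\alpha$. Thus SHC rejects the null node $C$ with probability tending to one. ∎

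## References

Berk, R., Brown, L., Buja, A., Zhang, K., and Zhao, L. (2013). Valid post-selection inference. *Annals of Statistics*, 41.

Borysov, P., Hannig, J., and Marron, J. S. (2014). Asymptotics of hierarchical clustering for growing dimension. *Journal of Multivariate Analysis*, 124.

Chen, Y. T. and Gao, L. L. (2026). Selective inference for clustering under unknown covariance. arXiv:2610.17458.

Gao, L. L., Bien, J., and Witten, D. (2024). Selective inference for hierarchical clustering. *Journal of the American Statistical Association*, 119.

Grabski, I. N., Street, K., and Irizarry, R. A. (2023). Significance analysis for clustering with single-cell RNA-sequencing data. *Nature Methods*, 20.

Großwendt, A., Röglin, H., and Schmidt, M. (2019). Analysis of Ward's method. arXiv:1907.05094.

Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56.

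Kimes, P. K., Liu, Y., Hayes, D. N., and Marron, J. S. (2014). Statistical significance for hierarchical clustering. arXiv:1411.5259. Published in *Biometrics*, 73 (2017).

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 28.

Liu, Y., Hayes, D. N., Nobel, A., and Marron, J. S. (2008). Statistical significance of clustering for high-dimension, low-sample size data. *Journal of the American Statistical Association*, 103.

Meinshausen, N. (2008). Hierarchical testing of variable importance. *Biometrika*, 95.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*, 18.

Valk, M. and Cybis, G. B. (2018). U-statistical inference for hierarchical clustering. arXiv:1805.12179.

Wu, D., Bien, J., and Panigrahi, S. (2025). Hierarchical clustering with confidence. arXiv:2512.06522.

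Yun, Y.-J. and Barber, R. F. (2023). Selective inference for clustering with unknown variance. *Electronic Journal of Statistics*, 17.
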